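# The Exact Price of Value Iteration in Sparse Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well value iteration can learn an $s$-sparse linear MDP from offline data that cover a single good policy. There are $d$ features and $N$ trajectories, a fraction $\epsilon$ of which is corrupted. Write $\kappa$ for the coverage coefficient and $\rho=1/N+\epsilon$. Tran et al. (2025) argued that least-squares value iteration (LSVI) is unsuited to this problem because its pointwise bonuses are too large. We show that this is true only of bonuses that are valid confidence bounds. With a bonus learned by multiplicative weights, LSVI has suboptimality

$$\min\Big\{\sqrt{\kappa d\rho},\ \ (\kappa^3d)^{1/4}\sqrt\rho,\ \ (\kappa^2\rho)^{1/3}\Big\}.$$

We prove a matching lower bound for every algorithm that chooses each stage's decision rule from the data of that stage and later ones. In high dimension, the exponent of dynamic programming is therefore exactly $1/3$. If each stage may also inspect the preceding transition, LSVI attains $\sqrt{\kappa\rho}$, which is minimax optimal among all algorithms. The rates hold at constant confidence, up to factors polynomial in the horizon, the sparsity, the norm bound and $\log(dN)$.

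## 1 INTRODUCTION

Pessimistic value iteration is the standard template of offline reinforcement learning (RL). It moves backward through the horizon, fits a regression at each stage, subtracts a bonus, and acts greedily. In linear MDPs it competes with any policy that the data cover, at a cost polynomial in the dimension $d$.

When $d$ exceeds the sample size, one would like to pay only for the $s$ relevant features. Tran et al. (2025) studied this problem under single-policy coverage. They observed that a bonus protecting against every possible support is too large, and they gave an actor–critic (AC) method with error of order $\sqrt\kappa\,(N^{-1/4}+\sqrt\epsilon)$. They interpreted the contrast as a separation between LSVI and AC. Their evidence, however, concerns the analysis of one particular bonus. It leaves open the underlying question:

*Can value iteration exploit sparsity under single-policy coverage, and how much does it lose by deciding one stage at a time?*

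We answer this question with matching upper and lower bounds.

1. **LSVI succeeds in high dimension.** We construct a pointwise bonus for which the greedy policy has suboptimality $\tilde O((\kappa^2\rho)^{1/3})$, with no dependence on the number of actions (Theorem 2). On clean data and at constant confidence, this improves on the AC bound of Tran et al. The bonus is not a valid confidence bound, and a valid one cannot certify such a rate (Proposition 1).

2. **The exact rate of dynamic programming.** No backward algorithm does better, whatever its regression method, bonus or running time (Theorem 1). The bounds match for all $d$. The error grows as $\sqrt d$, then as $d^{1/4}$, and finally saturates at $(\kappa^2\rho)^{1/3}$.

3. **One step of look-back removes the loss.** If stage $h$ may also read the state–action pairs of stage $h-1$, then LSVI attains the minimax rate $\tilde O(\sqrt{\kappa\rho})$ (Theorem 3). It still makes one backward pass and returns a deterministic greedy policy.

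Complete proofs are in the Appendix.

### 1.1 Related works

| Method | Suboptimality | Matching lower bound |
|---|---|---|
| AC (Tran et al., 2025) | $\sqrt\kappa\,(N^{-1/4}+\sqrt\epsilon)$ | none given |
| LSVI, valid confidence bonus | $\sqrt{\kappa d\rho}$ | for the certified gap (Proposition 1) |
| **LSVI, learned bonus** (Theorem 2) | $\min\{\sqrt{\kappa d\rho},(\kappa^3d)^{1/4}\sqrt\rho,(\kappa^2\rho)^{1/3}\}$ | for all backward algorithms (Theorem 1) |
| **LSVI with look-back** (Theorem 3) | $\sqrt{\kappa\rho}$ | for all algorithms (Proposition 2) |

*Table 1: Rates under sparse single-policy concentrability. Factors polynomial in $H$, $s$, the norm bound and logarithms are omitted.*

**Offline RL.** Jin et al. (2021) analyse pessimistic value iteration through pointwise confidence bounds. Zanette et al. (2021) and Xie et al. (2021) instead impose pessimism only at the initial state, by optimising over all stages jointly. The latter obtain the rate $N^{-1/2}$ against a policy class of bounded complexity. Jiang and Xie (2025) survey both approaches. Particular pessimistic rules are compared by Li et al. (2022) and Liu et al. (2026). Our lower bound restricts only the data on which a decision may depend.

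**Sparse and corruption-robust offline RL.** Hao et al. (2021) analyse sparse fitted Q-iteration under an eigenvalue condition, and Tran et al. (2025) analyse sparse LSVI under uniform coverage. In linear MDPs, the robust methods of Zhang et al. (2022) and Ye et al. (2023) depend polynomially on $d$. We know of no earlier value-iteration guarantee under Assumption 2 below that is logarithmic in $d$.

**Representation learning.** The closest algorithm is Rep-LCB (Uehara et al., 2022). It uses a pointwise bonus in learned features that is pessimistic only on average, and it builds on the one-step-back argument of Agarwal et al. (2020). We use this idea too. Rep-LCB needs coverage only in the true features, but it requires a realisable class of transition models and a lower bound on the behaviour policy's action probabilities. We require neither. Selecting one representation to fit a whole family of regression targets is an idea of Modi et al. (2024).

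## 2 PRELIMINARIES

**Notations.** We write $u_+=\max\{u,0\}$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. The letters $c_0$, $C$ and $C_0$ denote positive absolute constants. The notation $\tilde O$ hides a polynomial in $H$, $s$, $B$ and $\log(dN)$.

**MDPs.** We consider an episodic MDP with state space $\mathcal X$, finite action set $\mathcal A$, horizon $H$ and initial state $x_1$. Rewards $R_h\in[0,1]$ have means $r_h$. We write $P_hF(x,a)=\mathbb E[F(x_{h+1})\mid x_h=x,a_h=a]$. The value functions of $\pi$ are $V_h^\pi$ and $Q_h^\pi$, and $\mathrm{SubOpt}(\pi,\hat\pi)=V_1^\pi(x_1)-V_1^{\hat\pi}(x_1)$.

**Assumption 1 (Sparse linear MDP).** A feature map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ and a number $B\ge1$ are known. Each stage has an unknown set $S_h\subseteq[d]$ of size $s$ with the following property. The function $r_h$, and for $h<H$ every $P_hF$ with $F:\mathcal X\to[0,1]$, equals $\langle\phi,w\rangle$ for some $w$ supported on $S_h$ with $\|w\|_1\le B$.

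Tran et al. use this condition with $B=1$ and one support for all stages.

**Offline data set.** A behaviour policy $\nu$ generates $N$ independent trajectories. An adversary sees all of them, but not the learner's random bits, and replaces at most $\epsilon N$. Put $\Sigma_h=\mathbb E_\nu[\phi(x_h,a_h)\phi(x_h,a_h)^\top]$. For $\kappa\ge1$, call a policy $\pi$ *covered* if

$$\mathbb E_\pi\langle\phi(x_h,a_h),z\rangle^2\le\kappa\|z\|_{\Sigma_h}^2\qquad\text{for all }h\text{ and all }z\text{ with }\|z\|_0\le2s .$$

**Assumption 2 (Sparse single-policy concentrability).** Some optimal policy $\pi_\star$ is covered.

The learner knows $s$, $\kappa$ and $\epsilon$.

**Definition 1 (Backward algorithms).** An algorithm that returns a Markov policy $\hat\pi$ is *backward* if each $\hat\pi_h$ depends on the data only through the suffixes $(x_j,a_j,R_j)_{j\ge h}$ of the trajectories. It has *one step of look-back* if $\hat\pi_h$ may also depend on the pairs $(x_{h-1},a_{h-1})$.

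Both types may use the entire feature map and share randomness across stages. LSVI and fitted Q-iteration are backward, with any stagewise regression method and bonus. The rate of this class will turn out to be

$$\mathfrak R=\min\Big\{1,\ \sqrt{\kappa d\rho},\ (\kappa^3d)^{1/4}\sqrt\rho,\ (\kappa^2\rho)^{1/3}\Big\},\qquad \rho=\frac1N+\epsilon .$$

## 3 SPARSE REGRESSION ON A COMMON SUPPORT

**Removing the corruption.** At constant confidence, subsampling suffices. Keep $\bar N=\min\{N,\lfloor1/(20\epsilon)\rfloor\}$ trajectories, chosen uniformly at random. With probability at least $0.95$ none is corrupted. The run then coincides with the run on the corresponding clean trajectories, which are i.i.d. Either $1/\bar N\le40\rho$, or $\bar N=0$ and our bounds are trivial. It therefore suffices to prove upper bounds on clean data with probability $0.95$. In those proofs we write $N$ for $\bar N$.

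**Regression.** Our algorithms split the data into batches of $n$ trajectories and use each batch in one step only. For a sparsity level $k\ge2s$ specified later, set

$$L=\lceil\log(2dN)\rceil,\qquad W=2BH,\qquad \xi=C_0\sqrt{kL/n},\qquad\alpha=W\xi .$$

Let $\mathcal W$ be the set of $s$-sparse vectors with $\|w\|_1\le W$, and let $\mathcal W_S$ be its members supported on $S$.

Fix a stage $h$ and write $\Sigma=\Sigma_h$. A *response* is a function $y$ of the trajectory, with values in $[0,W]$, such that $\mathbb E[y\mid x_h,a_h]=\langle\phi,w_y\rangle$ for some $w_y\in\mathcal W_{S_h}$. By Assumption 1, $g(x_{h+1})$ is a response whenever $0\le g\le 2H$. So is $R_h+V(x_{h+1})$ whenever $0\le V\le H-h$. For a batch, let $\hat{\mathbb E}$ be the empirical mean, $\hat\Sigma=\hat{\mathbb E}[\phi\phi^\top]$, and $\hat{\mathcal L}_y(w)=\hat{\mathbb E}(\langle\phi,w\rangle-y)^2$.

**Lemma 1.** *Fix at most $(9dN)^{4s}$ responses, independently of the batch. If $C_0$ is large enough, then with probability at least $1-1/(40N)$ the following hold for all $k$-sparse $z,z'$, all these responses $y$, and all $w\in\mathcal W$:*

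- *(a) $|z^\top(\hat\Sigma-\Sigma)z'|\le\xi\|z\|_\Sigma\|z'\|_1+\xi^2\|z\|_1\|z'\|_1$;*
- *(b) $\big|\hat{\mathcal L}_y(w)-\hat{\mathcal L}_y(w_y)-\|w-w_y\|_\Sigma^2\big|\le\frac12\|w-w_y\|_\Sigma^2+\alpha^2$;*
- *(c) $|\hat{\mathbb E}y^2-\mathbb Ey^2|\le\frac12\mathbb Ey^2+\alpha^2$.*

Taking $z'=z$ in (a) gives

$$\|z\|_{\hat\Sigma}\le\|z\|_\Sigma+\xi\|z\|_1,\qquad \|z\|_\Sigma\le\|z\|_{\hat\Sigma}+2\xi\|z\|_1.\tag{1}$$

A set $S$ of size $s$ *fits* a family of responses if $\min_{\mathcal W_S}\hat{\mathcal L}_y\le\min_{\mathcal W}\hat{\mathcal L}_y+\alpha^2$ for every $y$ in the family.

**Lemma 2.** *On the event of Lemma 1, $S_h$ fits. If $\hat w_y$ minimises $\hat{\mathcal L}_y$ over $\mathcal W$, or over $\mathcal W_S$ for any fitting $S$, then $\|\hat w_y-w_y\|_\Sigma\le2\alpha$.*

The next lemma bounds the cost of protecting pointwise against a set of errors.

**Lemma 3.** *Let $Z$ be a compact set of $2s$-sparse vectors whose span has dimension at most $j$. For every covered $\pi$,*

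$$\mathbb E_\pi\max_{z\in Z}\langle\phi,z\rangle^2\le j\kappa\max_{z\in Z}\|z\|_\Sigma^2,\qquad \mathbb E_\pi\max_{z\in Z}|\langle\phi,z\rangle|\le j\max_{z\in Z}\mathbb E_\pi|\langle\phi,z\rangle| .$$

## 4 WHERE VALUE ITERATION MUST LOSE

Throughout this section, $\kappa\ge16$, $H\ge2$, $B\ge3$, $s\ge5$ and $d\ge\max\{s,8\}$. An *instance* satisfies Assumptions 1 and 2. Our hard instances have one support for all stages and at most five actions.

### 4.1 Certified Bonuses

Call an algorithm *certified* if it returns functions $\underline Q_h$ such that, on every instance and against every adversary, with probability at least $0.9$,

$$\underline Q_h\le r_h+P_h\underline V_{h+1}\quad\text{everywhere, for all }h.$$

Here $\underline V_h=\max_a\underline Q_h(\cdot,a)$ and $\underline V_{H+1}=0$. The usual analysis then bounds the suboptimality of the greedy policy by the gap $V_1^{\pi_\star}(x_1)-\underline V_1(x_1)$.

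**Proposition 1.** *For every certified algorithm there is an instance on which this gap is at least $c_0\min\{1,\sqrt{\kappa d\rho}\}$ with probability at least $1/2$.*

This confirms the concern of Tran et al. for every valid confidence bonus. The instance is a version of the star configuration from active learning (Hanneke and Yang, 2015).

### 4.2 Arbitrary Backward Algorithms

**Theorem 1.** *For every backward algorithm there are an instance and an adversary such that*

$$\mathrm{SubOpt}(\pi_\star,\hat\pi)\ge c_0\,\mathfrak R$$

*with probability at least $1/4$. This holds even when the behaviour policy is known.*

*Proof sketch.* The last-stage states form a grid. At each point the learner bets on the row or on the column through that point, and a bet on one hidden line loses. The optimal policy enters the grid along that very line, so it should always bet on the crossing line. Its bets are then spread over many features, which makes it covered. The last-stage data are uniform on the grid and do not reveal whether the hidden line is a row or a column. The previous stage does reveal this, but the last decision rule has already been fixed.

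For comparison, a two-point argument gives the following bound.

**Proposition 2.** *For every algorithm there are an instance and an adversary such that $\mathrm{SubOpt}(\pi_\star,\hat\pi)\ge c_0\min\{1,\sqrt{\kappa\rho}\}$ with probability at least $1/4$.*

## 5 SPARSE LSVI WITH LEARNED BONUSES

By Proposition 1, we must allow $\underline V_h$ to overestimate at some states. Each stage therefore passes backward a finite family $\mathcal G_h$ of nonnegative functions, one of which bounds the overestimate. The algorithm does not know which one.

> **Algorithm 1 (LSVI with a learned bonus).** The inputs are $\tau\in[0,H]$ and $\eta\ge0$. Set $\underline V_{H+1}=0$ and $\mathcal G_{H+1}=\{0\}$. For $h=H,\dots,1$:
>
> 1. On a fresh batch, choose a support $\hat S_h$ that fits $R_h+\underline V_{h+1}(x_{h+1})$ and all $g(x_{h+1})$ with $g\in\mathcal G_{h+1}$. Let $\hat w_h$ and $\hat w_g$ be the corresponding minimisers in $\mathcal W_{\hat S_h}$.
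> 2. Let $\mathcal Z_h=\{z:\|z\|_0\le2s,\ \|z\|_1\le4W,\ \|z\|_{\hat\Sigma}\le8\alpha\}$. Let $\mathcal E_h$ be a maximal subset of $\mathcal Z_h$ that is $\alpha$-separated in $\ell_1$. Define
> $$b_h=\max_{g\in\mathcal G_{h+1}}\langle\phi,\hat w_g\rangle_+,\qquad\omega_h=\min\Big\{H,\ \max_{z\in\mathcal Z_h}|\langle\phi,z\rangle|\Big\}.$$
> 3. For a distribution $q$ on $\mathcal E_h$, define
> $$\sigma^q=\eta\sum_zq(z)\langle\phi,z\rangle^2,\qquad\Gamma^q=b_h+(\omega_h-\tau)_++\sigma^q,$$
> $$\underline Q^q=\big(\min\{\langle\phi,\hat w_h\rangle,\,H-h+1\}-\Gamma^q\big)_+ .$$
> Let $\pi^q$ be greedy for $\underline Q^q$, with a fixed tie-breaking rule.
> 4. Obtain $q$ and $\mathcal G_h$ from the subroutine `Select`. Set $\underline Q_h=\underline Q^q$, $\hat\pi_h=\pi^q$ and $\underline V_h=\max_a\underline Q_h(\cdot,a)$.

If a step cannot be carried out, the remaining decision rules are arbitrary. A volume bound gives $|\mathcal E_h|\le(9dN)^{2s}$.

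If the regression error is $z$, the bonus leaves the overestimate

$$g_z^q(x)=\big(\min\{|\langle\phi,z\rangle|,\tau\}-\sigma^q\big)_+\quad\text{evaluated at }(x,\pi^q(x)).$$

For $\eta>0$ and every state $x$,

$$\sum_zq(z)\,g_z^q(x)^2\le\frac\tau\eta,\qquad\sum_zq(z)\,g_z^q(x)\le\frac1{4\eta}.\tag{2}$$

Indeed, the first sum vanishes unless $\sigma^q<\tau$, and it is at most $\sigma^q/\eta$. The second bound follows from $(u-\sigma)_+\le u^2/(4\sigma)$, and it is trivial when $\sigma^q=0$.

Thus the overestimate is small on average over $z\sim q$, whichever action the greedy rule takes. Multiplicative weights transfers this bound to the true error. We use the product update of Cesa-Bianchi et al. (2007).

Let $G^q(z)$ be a function of a trajectory with $\sum_zq(z)G^q(z)=0$ and $|G^q(z)|\le\bar G/2$. The procedure $\mathrm{MW}(G,\bar G)$ starts from the uniform distribution $q_1$ on $\mathcal E_h$ and sets

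$$q_{t+1}(z)=q_t(z)\big(1+G^{q_t}(z)/\bar G\big),$$

where the gain is evaluated on the $t$-th trajectory of a fresh batch.

**Lemma 4.** *For each fixed $z\in\mathcal E_h$, with probability at least $1-1/(40N)$,*

$$\frac1n\sum_{t=1}^n\mathbb E_\nu\Big[G^{q_t}(z)-\frac2{\bar G}G^{q_t}(z)^2\Big]\le\bar G\xi^2 ,$$

*where $\mathbb E_\nu$ is over an independent trajectory with $q_t$ held fixed.*

From now on, $J=40H$.

### 5.1 Sparse LSVI without Look-Back

Take $k=2s$, $n=\lfloor N/(3H)\rfloor$ and $\beta^2=J(3\tau/\eta+2\alpha^2)$, with the convention $0/0=0$.

> **`Select`, backward version.** Run MW with $\bar G=4H^2$ and
> $$G^q(z)=g_z^q(x_h)^2-\sum_{z'}q(z')g_{z'}^q(x_h)^2 .$$
> Draw $t$ uniformly from $[n]$ and return $q=q_t$. Using another fresh batch, return $\mathcal G_h=\{g_z^q:\ z\in\mathcal E_h,\ \hat{\mathbb E}\,g_z^q(x_h)^2\le3\beta^2\}$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with this subroutine is backward. With $\tau$ and $\eta$ chosen as in Appendix C.2, it satisfies with probability at least $0.9$, simultaneously for all covered $\pi$,*

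$$\mathrm{SubOpt}(\pi,\hat\pi)=\tilde O(\mathfrak R).$$

*On clean data, the choice $\tau=H$ gives*

$$\mathrm{SubOpt}(\pi,\hat\pi)\le CH^{8/3}\Big(\frac{B^2\kappa^2s^2\log(2dN)}{N}\Big)^{1/3}.\tag{3}$$

**Remark 1 (Why errors do not compound).** The greedy step amplifies a regression error of size $\alpha$ into an overestimate of size $\beta\gg\alpha$. Repeating this at every stage would cost a factor exponential in $H$. The common support prevents that. Up to error $O(\alpha)$, the backups of all candidate overestimates lie in one known $s$-dimensional space, where $b_h$ pays for them pointwise. Only an error of size $O(\alpha)$ enters the next greedy step.

**Remark 2 (Comparison with AC).** Let $B=1$ and $X=\kappa^2s^2/N$. Up to logarithms, (3) is $H^{8/3}X^{1/3}$. The best clean-data bound in the theorems of Tran et al. under Assumption 2 is $H^3X^{1/4}$, which is larger whenever $X<1$.

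### 5.2 Sparse LSVI with One Step of Look-Back

**Theorem 3.** *Under Assumption 1, Algorithm 1 with the subroutine of Appendix C.3 has one step of look-back. With probability at least $0.9$, simultaneously for all covered $\pi$,*

$$\mathrm{SubOpt}(\pi,\hat\pi)=\tilde O\big(\sqrt{\kappa\rho}\big).$$

*Proof sketch.* Without look-back, the state distribution of a covered policy is unknown, so we control overestimates in $L_2(\nu)$. With look-back we can use the fact that all reachable state distributions lie in an $s$-dimensional space. We search for one signed weight $u(x_{h-1},a_{h-1})$ whose weighted averages dominate those of every covered policy on the candidate overestimates. Running MW with this weight lets us use the second, sharper inequality in (2).

The candidates depend on the weight, so we alternate between the two. Whenever domination fails, we obtain a cutting plane for the set of covered policies. All cuts lie close to one unknown $s$-dimensional subspace, so the search stops after $O(s^2L^2)$ cuts.

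## 6 CONCLUSION

Value iteration can exploit sparsity under single-policy coverage. Valid confidence bonuses certify only the rate $\sqrt{\kappa d\rho}$. Learned bonuses remove the polynomial dependence on $d$, and the best backward algorithm has rate $(\kappa^2\rho)^{1/3}$ in high dimension. The remaining gap to $\sqrt{\kappa\rho}$ comes from not knowing how states were reached, and one step of look-back closes it.

Three limitations remain. Our algorithms enumerate supports and nets, so their running time is exponential in $s$. The powers of $H$ and $s$ are not optimised, and those in Theorem 3 are large. Finally, we work at constant confidence, because subsampling and the random choice of $t$ cost a power of the inverse failure probability.

# Appendix

## A Proof of Section 3

**Proof of Lemma 1.** For (a), assume by homogeneity that $\|z\|_1=\|z'\|_1=1$. The variable $\langle\phi,z\rangle\langle\phi,z'\rangle$ is bounded by $1$ and has variance at most $\|z\|_\Sigma^2$. Apply Bernstein's inequality on a $1/n$-net, in $\ell_1$, of such pairs. The net has log-cardinality $O(kL)$, and the discretisation error $O(1/n)$ is absorbed by $\xi^2$.

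For (b), the variable $(\langle\phi,w\rangle-y)^2-(\langle\phi,w_y\rangle-y)^2$ is bounded by $4W^2$. Its mean is $\|w-w_y\|_\Sigma^2$, and its variance is at most $16W^2$ times its mean. Apply Bernstein's inequality over all responses and a $W/n$-net of $\mathcal W$, followed by the AM–GM inequality. Part (c) follows in the same way from $\mathrm{Var}(y^2)\le W^2\,\mathbb Ey^2$. ∎

**Proof of Lemma 2.** By (b), $\hat{\mathcal L}_y(w_y)\le\hat{\mathcal L}_y(w)+\alpha^2$ for all $w\in\mathcal W$, so $S_h$ fits. Each stated minimiser satisfies $\hat{\mathcal L}_y(\hat w_y)\le\hat{\mathcal L}_y(w_y)+\alpha^2$. Then (b) gives $\frac12\|\hat w_y-w_y\|_\Sigma^2\le2\alpha^2$. ∎

**Proof of Lemma 3.** By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $p$ on $Z$ such that $M=\mathbb E_p[zz^\top]$ has range $\mathrm{span}(Z)$ and $z^\top M^\dagger z\le j$ on $Z$. Cauchy–Schwarz gives $\max_Z\langle\phi,z\rangle^2\le j\,\mathbb E_p\langle\phi,z\rangle^2$. Take $\mathbb E_\pi$ and apply coverage to each $z$.

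For the second bound, take a barycentric spanner (Awerbuch and Kleinberg, 2008). This is a set of at most $j$ members of $Z$ that represents every member with coefficients in $[-1,1]$. The maximum over $Z$ is at most the sum over the spanner. ∎

## B Proof of Section 4

We describe only the last one or two stages of each instance. Any earlier stage has one state, zero reward, and a fixed unit feature vector within the support. Unused features are zero, and all rewards are deterministic.

We use one observation three times. Suppose each trajectory is *revealing* with probability $p$. By Markov's inequality, more than $\epsilon N$ trajectories are revealing with probability at most

$$\frac{Np}{\lfloor\epsilon N\rfloor+1}\le\frac{2p}\rho.\tag{4}$$

Outside this event, the adversary can overwrite all of them.

### B.1 Proof of Proposition 1

Let $m=d-1$ and $\delta^2=\min\{1,\kappa m\rho/40\}$. The first stage has feature $e_0$ and reward $0$, and leads to a uniform state $j\in[m]$. At state $j$ there are three actions, with features

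$$\phi_{\rm light}=e_0+\delta e_j,\qquad\phi_{\rm heavy}=e_0/2+e_j,\qquad\phi_{\rm stop}=e_0/2 .$$

The behaviour policy plays heavy with probability $p=2\delta^2/\kappa\le1/8$, and stop otherwise. The reward vector is $e_0/2$ in the null instance and $e_0/2-e_j/4$ in instance $j$.

Light is always optimal, and $\phi_{\rm light}=(2-\delta)\phi_{\rm stop}+\delta\phi_{\rm heavy}$. By Cauchy–Schwarz, it has coverage coefficient at most $4/(1-p)+\delta^2/p\le\kappa$.

In instance $j$, certification forces $\underline V_2(j)\le1/2-\delta/4$ with probability at least $0.9$. Only a heavy action at $j$ distinguishes this instance from the null instance. By (4), the adversary can reproduce the null data except with probability $2p/(m\rho)\le0.1$. Under the null instance, each $j$ therefore satisfies the same inequality with probability at least $0.8$.

By Markov's inequality, at least half of the states satisfy it with probability at least $0.6$. Intersect this event with certification under the null instance. With probability at least $1/2$ we get $\underline V_1(x_1)\le1/2-\delta/8$, whereas the optimal value is $1/2$. ∎

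### B.2 Proof of Theorem 1

**Construction.** For an integer $m\ge2$ with $2m+4\le d$, set

$$\gamma=\min\Big\{1,\sqrt{\frac\kappa{4m}}\Big\},\qquad\delta=\min\Big\{1,\sqrt{\frac{\kappa m\rho}{48\gamma}}\Big\},\qquad p=\frac{4\gamma\delta^2}\kappa\le\frac14 .$$

The second-stage states are a sink and the grid $[m]^2$. A *line* is a row or a column, and instances are indexed by a hidden line $\ell$. There are four coordinates $(\mathrm{const},\mathrm{on},\mathrm{off},\mathrm{pay})$, plus one coordinate for each line. The first-stage actions are as follows.

| Action | $(\mathrm{const},\mathrm{on},\mathrm{off},\mathrm{pay})$ | Behaviour probability |
|---|---|---|
| go | $(1,\gamma,0,1)$ | $0$ |
| stay | $(1,0,0,1)$ | $1/4$ |
| idle | $(1,0,0,0)$ | $1/4$ |
| probe | $(1,1,0,0)$ | $1/(2m)$ |
| fill | $(1,0,1,0)$ | $(m-1)/(2m)$ |

The reward is the pay coordinate. The next state is uniform on $\ell$ with probability "on", uniform on the rest of the grid with probability "off", and the sink otherwise. For $F:\mathcal X\to[0,1]$, the function $P_1F$ is linear in the first three coordinates, with coefficients in $[-1,1]$.

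At the sink, every action has feature $e_{\rm pay}/2$. At a grid point, each of the two lines $\ell'$ through it offers a *light* bet with feature $e_{\rm pay}+\delta e_{\ell'}$ and a *heavy* bet with feature $e_{\rm pay}+e_{\ell'}$. A fifth action, stop, has feature $0$. The behaviour policy takes each heavy bet with probability $p$ and otherwise stops. The second-stage reward vector is $(e_{\rm pay}-e_\ell)/2$.

Assumption 1 holds with $B=3$ and a common support of size $5$. Neither the features nor the behaviour policy depend on $\ell$. Under $\nu$, the second state is the sink with probability $1/2$, and each grid point has probability $1/(2m^2)$, for every $\ell$.

**Coverage.** An optimal policy plays go and then, at points of $\ell$, makes the light bet on the crossing line. Its value is $5/4+\gamma/4$.

Since $\phi_{\rm go}=\phi_{\rm stay}+\gamma(\phi_{\rm probe}-\phi_{\rm idle})$, Cauchy–Schwarz bounds its first-stage coverage coefficient by $4+4\gamma^2+2m\gamma^2\le8+\kappa/2\le\kappa$.

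At the second stage, write $z_0=z_{\rm pay}$. Then

$$\|z\|_{\Sigma_2}^2=\frac{z_0^2}8+\frac p{2m}\sum_{\ell'}(z_0+z_{\ell'})^2 .$$

Using $z_0+\delta z_{\ell'}=(1-\delta)z_0+\delta(z_0+z_{\ell'})$, we get

$$\mathbb E_{\pi_\star}\langle\phi,z\rangle^2\le2z_0^2+\frac{2\gamma\delta^2}m\sum_{\ell'}(z_0+z_{\ell'})^2\le\kappa\|z\|_{\Sigma_2}^2 .$$

So Assumption 2 holds, even without the sparsity restriction on $z$.

**Loss.** For a second-stage rule, let $\mathrm{err}_\ell$ be the probability that it does not bet on the crossing line at a uniform point of $\ell$. Any first action other than go loses at least $\gamma/4$. Playing go loses at least $\gamma\delta\,\mathrm{err}_\ell/2$. Hence

$$\mathrm{SubOpt}(\pi_\star,\hat\pi)\ge\gamma\delta\,\mathrm{err}_\ell/4 .$$

At each grid point, an action is a crossing bet for at most one of the two lines through it. The average of $\mathrm{err}_\ell$ over all lines is therefore at least $1/2$. It follows that $\mathrm{err}_\ell\ge1/4$ for at least a third of the lines.

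**Indistinguishability.** Define the *null data* to be the second-stage data with the reward of every bet set to $1/2$. Their law does not depend on $\ell$. Averaging over lines, there is an $\ell$ such that the rule computed from the null data has $\mathrm{err}_\ell\ge1/4$ with probability at least $1/3$.

A trajectory's second stage differs from its null version only when it contains a heavy bet on $\ell$. This has probability $p/(2m)\le\rho/24$. By (4), the adversary can produce the null data except with probability $1/12$. A backward algorithm computes $\hat\pi_2$ from the second-stage data alone. Its suboptimality is thus at least $\gamma\delta/16$ with probability at least $1/3-1/12=1/4$.

**Choice of $m$.** By construction,

$$\gamma\delta\ge\tfrac1{10}\min\Big\{1,\ \sqrt{\kappa/m},\ \sqrt{\kappa m\rho},\ (\kappa^3m)^{1/4}\sqrt\rho\Big\}.$$

Put $\mu=\min\{1,(\kappa^2\rho)^{1/3}\}\ge\mathfrak R$ and $m=\min\{\lfloor(d-4)/2\rfloor,\lceil\kappa/\mu^2\rceil\}$. Then $\sqrt{\kappa/m}\ge\mu/\sqrt2$. If $m=\lceil\kappa/\mu^2\rceil$, the last two terms are at least $\mu$, because $\kappa^2\rho\ge\mu^3$. Otherwise $m\ge d/5$, and they are at least $\mathfrak R/\sqrt5$. In both cases $\gamma\delta\ge\mathfrak R/30$. ∎

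### B.3 Proof of Proposition 2

Let $\delta^2=\min\{1,\kappa\rho/40\}$. Use one stage with four actions, whose features are $(1,0)$, $(1/2,1)$ and $(1,\pm\delta)$. The reward vector is $(1/2,\pm1/4)$. The behaviour policy takes the second action with probability $p=2\delta^2/\kappa$, and the first otherwise.

The optimal action is $(1,\pm\delta)=(1\mp\delta/2)(1,0)\pm\delta(1/2,1)$. Its coverage coefficient is at most $\frac9{4(1-p)}+\delta^2/p\le\kappa$.

By (4), with probability at least $0.9$ the adversary can set every reward of the second action to zero. Data modified in this way do not depend on the sign. The suboptimalities of any policy under the two signs sum to at least $\delta/2$. Hence, for one of the signs, the loss is at least $\delta/4$ with probability at least $0.4$. ∎

## C Proof of Section 5

We assume $n\ge1$, since otherwise the claimed bounds exceed $H$. Each batch is associated with one event from Lemma 1 or Lemma 4. Conditionally on the past, each such event fails with probability at most $1/(40N)$, and there are at most $N$ batches. Each stage also uses Markov's inequality once, with failure probability $1/J$. The total failure probability is at most $0.05$, and we work on the complementary event.

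### C.1 Common Analysis

**Proof of Lemma 4.** Let $y_t\in[-\frac12,\frac12]$ be the realised value of $G^{q_t}(z)/\bar G$. Every $q_t$ is a probability vector, so $\prod_t(1+y_t)\le|\mathcal E_h|$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le\frac12$, the products

$$\prod_{t\le j}(1+y_t)^{-1}\exp\big(\mathbb E[y_t-2y_t^2\mid\text{past}]\big)$$

form a nonnegative supermartingale starting at $1$. By Markov's inequality, with the stated probability,

$$\sum_t\mathbb E[y_t-2y_t^2\mid\text{past}]\le\log(40N|\mathcal E_h|)\le n\xi^2 .$$

Multiply by $\bar G/n$. ∎

Call $\mathcal G_h$ *valid* if some $g\in\mathcal G_h$ satisfies $\underline V_h-V_h^{\hat\pi}\le g+(H-h+1)\alpha$ everywhere. The family $\mathcal G_{H+1}$ is valid. By (1), every $z\in\mathcal Z_h$ has $\|z\|_{\Sigma_h}\le16\alpha$.

**Lemma 5.** *If $\mathcal G_{h+1}$ is valid, there is $z_h\in\mathcal E_h$, determined before `Select` is called, such that for every $q$ and $x$,*

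$$\underline Q^q(x,\pi^q(x))-Q_h^{\hat\pi}(x,\pi^q(x))\le g_{z_h}^q(x)+(H-h+1)\alpha.\tag{5}$$

*If $\mathcal G_2,\dots,\mathcal G_{H+1}$ are valid and $q$ is selected at stage $1$, then every covered $\pi$ satisfies*

$$\mathrm{SubOpt}(\pi,\hat\pi)\le g_{z_1}^q(x_1)+3H\sqrt\kappa\,\alpha+256H\eta\kappa\alpha^2+\sum_h\mathbb E_\pi\big[b_h+(\omega_h-\tau)_+\big].\tag{6}$$

*Proof.* Let $g$ witness the validity of $\mathcal G_{h+1}$. Write $r_h+P_h\underline V_{h+1}=\langle\phi,w_h\rangle$ and $P_hg=\langle\phi,w_g\rangle$, and put

$$z=(\hat w_h-w_h)-(\hat w_g-w_g).$$

This vector is supported on $\hat S_h\cup S_h$ and has $\|z\|_1\le4W$. Lemma 2 gives $\|z\|_{\Sigma_h}\le4\alpha$, so $z\in\mathcal Z_h$ by (1). Choose $z_h\in\mathcal E_h$ with $\|z_h-z\|_1\le\alpha$. We have

$$Q_h^{\hat\pi}\ge\langle\phi,w_h-w_g\rangle-(H-h)\alpha\ge\langle\phi,\hat w_h\rangle-b_h-|\langle\phi,z\rangle|-(H-h)\alpha .$$

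Let $f=\min\{\langle\phi,\hat w_h\rangle,H-h+1\}-b_h$. Since also $Q_h^{\hat\pi}\ge0\ge f-H$,

$$\begin{aligned}Q_h^{\hat\pi}&\ge f-\min\{|\langle\phi,z\rangle|,H\}-(H-h)\alpha\\&\ge f-(\omega_h-\tau)_+-\min\{|\langle\phi,z_h\rangle|,\tau\}-(H-h+1)\alpha .\end{aligned}$$

Where $\underline Q^q$ is positive, it equals $f-(\omega_h-\tau)_+-\sigma^q$, and (5) follows by subtraction. Where it is zero, (5) is trivial.

For (6), telescope along a trajectory of $\pi$ and use $\underline V_h(x)\ge\underline Q_h(x,a)$:

$$V_1^\pi(x_1)-\underline V_1(x_1)\le\sum_h\mathbb E_\pi\big[\langle\phi,w_h\rangle-\underline Q_h\big].$$

Since $\langle\phi,w_h\rangle\le H-h+1$, each summand is at most $\mathbb E_\pi\big[|\langle\phi,\hat w_h-w_h\rangle|+\Gamma^q\big]$, with $q$ the distribution selected at that stage. Coverage bounds the first term by $2\sqrt\kappa\,\alpha$, and it bounds $\mathbb E_\pi\sigma^q$ by $256\eta\kappa\alpha^2$. Adding (5) at $h=1$ gives (6). ∎

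### C.2 Proof of Theorem 2

Stage $h$ reads only $(x_h,a_h,R_h,x_{h+1})$ and the outputs of later stages, so the algorithm is backward.

**Validity.** Suppose $\mathcal G_{h+1}$ is valid, and take $z_h$ from Lemma 5. The gain $G^q(z_h)$ has the form $Y-Y'$, where $Y=g_{z_h}^q(x_h)^2$ and both terms lie in $[0,H^2]$. By (2), $Y'\le\tau/\eta$. Therefore

$$G^q(z_h)-\frac{2}{\bar G}G^q(z_h)^2\ge Y-Y'-\frac{Y+Y'}2\ge\frac Y2-\frac{3\tau}{2\eta}.$$

Lemma 4 and $4H^2\xi^2\le\alpha^2$ give

$$\frac1n\sum_t\mathbb E_\nu\,g_{z_h}^{q_t}(x_h)^2\le\frac{3\tau}\eta+2\alpha^2 .$$

With probability at least $1-1/J$, the selected $q$ thus satisfies $\mathbb E_\nu\,g_{z_h}^q(x_h)^2\le\beta^2$. For $h=1$ this says $g_{z_1}^q(x_1)\le\beta$. For $h\ge2$, Lemma 1(c) shows that $g_{z_h}^q\in\mathcal G_h$, and then (5) shows that $\mathcal G_h$ is valid.

**Cost of the bonus.** By Lemma 1(c), every $g\in\mathcal G_{h+1}$ has $\mathbb E_\nu\,g(x_{h+1})^2\le8\beta^2$. Jensen's inequality gives $\|w_g\|_{\Sigma_h}\le3\beta$, and Lemma 2 gives $\|\hat w_g\|_{\Sigma_h}\le5\beta$. All the $\hat w_g$ are supported on $\hat S_h$. Applying Lemma 3 with $j=s$ and with $j=d$ yields

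$$\mathbb E_\pi b_h\le5\sqrt{\kappa s}\,\beta,\qquad\mathbb E_\pi\omega_h^2\le256\kappa d\alpha^2 .$$

Moreover $(\omega_h-\tau)_+\le\min\{\omega_h,\omega_h^2/(4\tau)\}$, and this term vanishes when $\tau=H$. Substituting in (6),

$$\frac{\mathrm{SubOpt}(\pi,\hat\pi)}{CH}\le\sqrt{\kappa sJ}\,\alpha+\sqrt{\frac{\kappa sJ\tau}\eta}+\eta\kappa\alpha^2+\mathbb I\{\tau<H\}\min\Big\{\sqrt{\kappa d}\,\alpha,\frac{\kappa d\alpha^2}\tau\Big\}.\tag{7}$$

**Parameters.** Take $\eta=(sJ\tau/(\kappa\alpha^4))^{1/3}$. The two middle terms of (7) then both equal $(sJ\tau\kappa^2\alpha^2)^{1/3}$. Up to a constant factor, the last three terms are bounded as follows.

| Choice of $\tau$ | Bound |
|---|---|
| $0$ | $\sqrt{\kappa d}\,\alpha$ |
| $\min\{H,(\kappa d^3/(sJ))^{1/4}\alpha\}$ | $(sJ\kappa^3d)^{1/4}\alpha$ |
| $H$ | $(sJH\kappa^2\alpha^2)^{1/3}$ |

Choose the best row, and note that $\alpha^2\le CB^2H^3sL/N$. The first term of (7) is $\tilde O(\sqrt{\kappa\rho})$, and $\min\{1,\sqrt{\kappa\rho}\}\le\mathfrak R$. Since suboptimality never exceeds $H$, this proves the bound $\tilde O(\mathfrak R)$.

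For (3), use the last row. If $\kappa sJ\alpha^2\le1$, that row dominates the first term of (7). Otherwise (3) exceeds $H$. ∎

For $\tau=\eta=0$ the algorithm is certified, because $\hat w_h-w_h\in\mathcal Z_h$. The proof bounds its certified gap by $\tilde O(\sqrt{\kappa d\rho})$, so Proposition 1 is also tight.

### C.3 Proof of Theorem 3

Set

$$\lambda=\frac1{16sL},\quad K=\frac1{2\lambda^2}+1,\quad k=Ks,\quad n=\Big\lfloor\frac N{4HK}\Big\rfloor,\quad D=3\sqrt{\kappa s},\quad\Delta=\sqrt k\,D\alpha,\quad\chi=36D\alpha .$$

Take $\tau=H$ and $\eta=1/\Delta$. We may assume $\Delta\le1$, since otherwise the final bound exceeds $H$. In particular $\xi\le1$. Define

$$\tilde g_z^q=g_z^q-\sum_{z'}q(z')g_{z'}^q+\frac\Delta4 .$$

By (2), $0\le g_z^q\le\tilde g_z^q\le2H$.

**The subroutine for $h\ge2$.** Below, $\Sigma$ and all regressions refer to stage $h-1$. Use one fresh batch to define the inner product

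$$\langle z,z'\rangle_*=z^\top(\hat\Sigma+\xi^2I)z' .$$

Operators are taken with respect to this inner product. Thus $(y\otimes y)z=\langle y,z\rangle_*\,y$ and $\|z\|_A^2=\langle z,Az\rangle_*$.

> **`Select`, look-back version.** Start from $c=0$ and $A=I/D^2$. Repeat at most $K$ times:
>
> 1. Put $u=\langle\phi(x_{h-1},a_{h-1}),c\rangle$. Run MW with $G^q(z)=u\cdot(\tilde g_z^q(x_h)-\Delta/4)$ and $\bar G=4H\sqrt kD/\xi$.
> 2. On a fresh batch, compute the least-squares vector $\tilde w_g\in\mathcal W$ for the response $g(x_h)$. Do this for $g\equiv1$ and for all $g=\tilde g_z^{q_t}$ with $z\in\mathcal E_h$ and $t\in[n]$. Put $\psi(g)=\langle c,\tilde w_g\rangle_*+\chi$.
> 3. If $\psi(g)\le\lambda\|\tilde w_g\|_{A^{-1}}$ for one of these $g$, *cut* with $w=\tilde w_g$. Otherwise, if $\langle c,\tilde w_1\rangle_*\ge1+\chi$, cut with $w=-\tilde w_1$. A cut sets, in this order,
> $$y=w/\|w\|_{A^{-1}},\qquad A\leftarrow A+\lambda\,y\otimes y,\qquad c\leftarrow c+\lambda A^{-1}y .$$
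> 4. If there was no cut, draw $t$ uniformly from $[n]$ and stop. Return $q=q_t$ and $\mathcal G_h=\{\tilde g_z^q:\psi(\tilde g_z^q)\le84J\Delta\}$.

Each stage uses at most $2K+2\le4K$ batches. Suppose $\mathcal G_{h+1}$ is valid, and take $z_h$ from Lemma 5.

**Step 1: representing covered policies.** By (1), every $j$-sparse $z$ with $j\le k$ satisfies

$$\xi\|z\|_1\le\sqrt j\,\|z\|_*,\qquad\|z\|_\Sigma\le3\sqrt j\,\|z\|_*,\qquad\|z\|_*\le\|z\|_\Sigma+2\xi\|z\|_1.\tag{8}$$

Together with Lemma 2, this gives $\|\tilde w_g-w_g\|_*\le6\alpha$.

Let $U$ be the space of vectors supported on $S_{h-1}$. For a covered $\pi$, let $v^\pi\in U$ represent the functional $w\mapsto\mathbb E_\pi\langle\phi(x_{h-1},a_{h-1}),w\rangle$ on $U$. Coverage and (8) give

$$\|v^\pi\|_*\le D,\qquad\langle v^\pi,w_g\rangle_*=\mathbb E_\pi\,g(x_h).$$

Let $\mathcal C$ consist of $0$ and all the vectors $v^\pi$. Every tested $g$ is nonnegative, so for all $v\in\mathcal C$,

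$$\langle v,\tilde w_g\rangle_*\ge-6D\alpha,\qquad\langle v,\tilde w_1\rangle_*\le1+6D\alpha.\tag{9}$$

**Step 2: termination.** We check inductively that every cut meets the hypotheses of Lemma 6 in Appendix D. If the previous cuts do, then $\|v-c\|_A\le2$ on $\mathcal C$. Taking $v=0$ gives $|\langle c,w\rangle_*|\le2\|w\|_{A^{-1}}$ for every $w$.

Either cutting condition therefore forces $\|w\|_{A^{-1}}\ge\chi/3=12D\alpha$. The vector $w$ is within $6\alpha$ of $U$ and has $\|w\|_*\le2W$. Hence

$$\mathrm{dist}(y,U)\le\frac1{2D},\qquad\|y\|_*\le\frac1{6D\xi}\le\frac ND .$$

By (9), either condition also gives $\langle v-c,y\rangle_*\ge-\lambda$ for all $v\in\mathcal C$. So Lemma 6 applies. There are at most $K-1$ cuts, and $\|v-c\|_A\le2$ holds on $\mathcal C$ throughout.

**Step 3: the weighted overestimate.** The vector $c$ lies in the span of the previous cuts, so it is $k$-sparse. Since $A\succeq I/D^2$, we have $\|c\|_*\le2D$. By (8),

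$$\xi\|c\|_1\le2\sqrt kD,\qquad\|c\|_\Sigma\le6\sqrt kD .$$

It follows that $|G^q(z)|\le H\|c\|_1\le\bar G/2$ and $\mathbb E_\nu G^q(z)^2\le36H^2kD^2$. Lemma 4 and $2H\xi\le\alpha$ give, in every repetition,

$$\frac1n\sum_t\mathbb E_\nu\big[u\,\tilde g_{z_h}^{q_t}(x_h)\big]\le\frac\Delta4\,\mathbb E_\nu u+11\Delta.\tag{10}$$

For each tested $g$ we have $\mathbb E_\nu[u\,g(x_h)]=c^\top\Sigma w_g$. By Lemma 1(a),

$$\big|\mathbb E_\nu[u\,g(x_h)]-\langle c,\tilde w_g\rangle_*\big|\le\xi W\|c\|_\Sigma+2\xi^2W\|c\|_1+6\alpha\|c\|_*\le22\Delta.\tag{11}$$

Consider the last repetition, in which no cut occurs. By (11), $\mathbb E_\nu u\le1+\chi+22\Delta\le59$. Combining (10) and (11) gives

$$\frac1n\sum_t\psi(\tilde g_{z_h}^{q_t})\le\Big(\frac{59}4+11+22+36\Big)\Delta\le84\Delta .$$

Every summand is positive, because there was no cut. By Markov's inequality, $\tilde g_{z_h}^q\in\mathcal G_h$ with probability at least $1-1/J$. Since $\tilde g_{z_h}^q\ge g_{z_h}^q$, inequality (5) shows that $\mathcal G_h$ is valid.

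**Step 4: cost of the bonus.** For $g\in\mathcal G_h$ and covered $\pi$,

$$\mathbb E_\pi\,g(x_h)\le\langle v^\pi,\tilde w_g\rangle_*+\chi\le\psi(g)+2\|\tilde w_g\|_{A^{-1}}\le\Big(1+\frac2\lambda\Big)\psi(g)\le CsLJ\Delta .$$

The third inequality holds because there was no cut. Since $P_{h-1}g\ge0$, Lemma 2 and coverage give

$$\mathbb E_\pi|\langle\phi(x_{h-1},a_{h-1}),\hat w_g\rangle|\le\mathbb E_\pi\,g(x_h)+2\sqrt\kappa\,\alpha .$$

The second part of Lemma 3 now yields $\mathbb E_\pi b_{h-1}\le Cs^2LJ\Delta$. The same bound holds for $b_H$, since $\mathcal G_{H+1}=\{0\}$.

**Step 5: the first stage.** At $h=1$, run MW once with $u\equiv1$ and the same $\bar G$, and select a uniformly random iterate. The bounds on $G^q(z)$ in Step 3 still hold, so (10) applies. With probability at least $1-1/J$ we get $g_{z_1}^q(x_1)\le12J\Delta$.

Finally, $\eta\kappa\alpha^2\le\Delta$ and $(\omega_h-\tau)_+=0$. Substituting in (6),

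$$\mathrm{SubOpt}(\pi,\hat\pi)\le CH^2s^2L\Delta\le CBH^{7/2}s^{13/2}L^{9/2}\sqrt{\kappa/N}.$$

The subsampling step of Section 3 replaces $1/N$ by $40\rho$. ∎

## D Technical Lemmas

The following is a variant of the shallow-cut ellipsoid method (Grötschel et al., 1988), written with an update like the online Newton step (Hazan et al., 2007). The number of cuts depends on the dimension of a subspace that the procedure does not know.

**Lemma 6.** *In a finite-dimensional Hilbert space, let $U$ be a subspace of dimension $s$ and let $\mathcal C$ be a subset of the ball of radius $D$. Let $L\ge\log(2N)$, $\lambda=1/(16sL)$, $c^{(0)}=0$ and $A_0=I/D^2$. For $j\ge1$, set*

$$A_j=A_{j-1}+\lambda\,y_j\otimes y_j,\qquad c^{(j)}=c^{(j-1)}+\lambda A_j^{-1}y_j .$$

*Suppose that for $j=1,\dots,T$ and all $v\in\mathcal C$,*

$$\|y_j\|_{A_{j-1}^{-1}}=1,\qquad\mathrm{dist}(y_j,U)\le\frac1{2D},\qquad\|y_j\|\le\frac ND,\qquad\langle v-c^{(j-1)},y_j\rangle\ge-\lambda .$$

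*Then $T\le1/(2\lambda^2)$, and $\|v-c^{(T)}\|_{A_T}\le2$ for all $v\in\mathcal C$.*

*Proof.* The matrix determinant lemma gives $\det(D^2A_T)=(1+\lambda)^T\ge e^{3\lambda T/4}$. The determinant of a positive definite operator is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. Bounding each block through its trace,

$$\det(D^2A_T)\le(1+\lambda TN^2/s)^s\,e^{\lambda T/4}.$$

Hence $x=\lambda T/s$ satisfies

$$x\le2\log(1+xN^2)\le2\log(1+x)+4\log N\le x/2+2+4\log N .$$

So $x\le8\log(2N)\le8L$, which gives $T\le8sL/\lambda=1/(2\lambda^2)$.

Fix $v\in\mathcal C$, and put $\Phi_j=\|v-c^{(j)}\|_{A_j}^2$ and $p_j=\langle v-c^{(j-1)},y_j\rangle$. Expanding the square,

$$\Phi_j=\Phi_{j-1}+\lambda p_j(p_j-2)+\lambda^2\|y_j\|_{A_j^{-1}}^2 .$$

If $\Phi_{j-1}\le4$, then $-\lambda\le p_j\le2$, and therefore $\Phi_j\le\Phi_{j-1}+4\lambda^2$. Since $\Phi_0\le1$, induction gives $\Phi_j\le1+4\lambda^2j\le3$ for all $j\le T$. ∎
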